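# A Short Proof that Temporally-Consistent Survival Regression Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Maystre and Russo for temporally-consistent survival regression: with a separable log-linear model and horizon $K$, the projected iteration reaches a unique fixed point in $K$ steps. We prove convergence by comparing two runs of the iteration, using separability alone. A single inequality against the population loss then shows that the projections exist, for all horizons at once. The argument needs no pseudo-labels or pseudo-weights, and it also covers states that terminate with certainty. A two-state example shows why the conventions that we make explicit are needed.

## 1 Introduction

Dynamic survival analysis predicts the time to an event from a sequence of states. When the states form a Markov chain, the prediction at one state constrains the prediction at the state before it. Maystre and Russo [8] turn this constraint into an algorithm, *temporally-consistent survival regression* (TCSR), which repeatedly fits a hazard model to its own predictions at successor states. Their main theorem [8, Proposition 2] says that, for separable log-linear models, $K$ rounds lead from any starting point to a unique fixed point.

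The original proof converts each round into weighted logistic regressions and derives formulas for their labels and weights in terms of the previous parameters. It then carries three claims through one induction: each parameter block exists, is unique, and stops moving. How much of this is necessary?

We find that it is easier to leave the loss linear in the target distribution. In that form, the loss at horizon $k$ visibly involves only the first $k$ columns of the target. Two runs therefore agree on one more column after every round, which proves the theorem. The loss is also monotone in the target. Every bootstrapped target dominates a multiple of the true distribution, so the projections exist because the population maximum-likelihood estimator (MLE) does.

The original statement needs two clarifications. It presupposes that the projections exist, and it does not say how ties are broken. In degenerate cases a projection can fail to exist, and an adversarial choice among minimizers can make the iteration cycle. We break ties by a fixed rule, and we show that no rule is needed if the parameters are unconstrained or if no state terminates with certainty. The latter condition is used implicitly in [8].

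**Organization of the paper.** Section 2 sets up the iteration. Section 3 contains the complete proof and its consequence for TCSR. Section 4 presents the degenerate cases, and Section 5 concludes.

### 1.1 Related work

The closest work is the proof in [8, Appendix A.1], which is the only proof of the theorem that we know. Later papers extend the method to target networks [11], continuous-time multi-state models [3] and sequence classification [7]. We keep two ideas from [8]: the loss splits across horizons, and each horizon depends only on earlier ones. The splitting is the classical factorization of the discrete-time survival likelihood [1, 6].

In reinforcement learning, the same one-way dependence explains the stability of fixed-horizon temporal-difference methods, studied by De Asis et al. [2] and going back to Sutton [10]. Comparing a run with its own shift is the usual device from the theory of contractions. Our existence argument is in the spirit of results on log-linear models, where existence of the MLE is governed by the pattern of zero counts [5, 4]. Our contribution is to combine these ideas with the observation that one fixed problem, the population MLE, controls every round.

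## 2 Preliminaries

Consider a Markov chain with transition probabilities $p(x'|x)$, a terminal state $\varnothing$, and a finite set $\mathcal X$ of other states. Let $T$ be the hitting time of $\varnothing$, and fix a horizon $K$. We work with row-stochastic matrices whose rows are indexed by $\mathcal X$ and whose columns are indexed by $1,\dots,K+1$. (The terminal row in [8] is fixed by convention, so we omit it.) Row $x$ of the true survival matrix $Q^\star$ is the law of $\min\{T,K+1\}$ for the chain started at $x$.

For a probability vector $q$, let $\overleftarrow q=(0,q_1,\dots,q_{K-1},q_K+q_{K+1})$, and let $e_1=(1,0,\dots,0)$. The *target* $BQ$, written $P\overleftarrow Q$ in [8], is the row-stochastic matrix with rows

$$
(BQ)_x=p(\varnothing|x)\,e_1+\sum_{x'\in\mathcal X}p(x'|x)\,\overleftarrow{Q_{x'}}. \tag{1}
$$

Conditioning on the first transition gives $BQ^\star=Q^\star$.

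### 2.1 The projected iteration

A model assigns hazards $h_\theta(k|x)\in(0,1)$ to each $\theta\in\Theta$. Its survival matrix has entries

$$
(Q_\theta)_{xt}=\prod_{k=1}^K h_\theta(k|x)^{\mathbf 1\{t=k\}}\,[1-h_\theta(k|x)]^{\mathbf 1\{t>k\}}. \tag{2}
$$

Every matrix in $\mathcal Q=\{Q_\theta:\theta\in\Theta\}$ thus has positive entries. Given a distribution $\pi$ on $\mathcal X$, the loss against a target $R$ is

$$
d_\pi(R,Q_\theta)=-\sum_x\pi(x)\sum_{t=1}^{K+1}R_{xt}\log (Q_\theta)_{xt}.
$$

A *run* is a sequence that starts at an arbitrary row-stochastic matrix $Q_0$ and satisfies

$$
Q_{i+1}=Q_{\theta_{i+1}},\qquad \theta_{i+1}\in\arg\min_{\theta\in\Theta}d_\pi(BQ_i,Q_\theta). \tag{3}
$$

This is the iteration $Q_{i+1}=\Pi P\overleftarrow{Q_i}$ of [8]. A *fixed point* is the value of a constant run. The assumptions of [8] are as follows.

**Assumption A1** (Separable log-linear model). *The model is separable: $\Theta=\Theta^{(1)}\times\dots\times\Theta^{(K)}$, and $h_\theta(k|\cdot)$ is a function of the block $\theta^{(k)}$ alone. Moreover, for every $k$, the set $\Theta^{(k)}$ is convex, $\operatorname{logit}h_\theta(k|x)=\phi_{x,k}^\top\theta^{(k)}$, and $\sum_x\pi(x)\phi_{x,k}\phi_{x,k}^\top$ is invertible.*

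**Assumption A2** (Non-degeneracy). *The population loss $L^\star(\theta)=d_\pi(Q^\star,Q_\theta)$ has a well-defined minimizer $\theta^\star$ on $\Theta$.*

As in the original proof, we treat $\theta^\star$ as unique. We return to this reading at the end of Section 3.2.

## 3 Methodology

Our starting point is to take the logarithm of (2) and average it against a row-stochastic $R$. This gives $d_\pi(R,Q_\theta)=\sum_{k=1}^K L_k(\theta^{(k)};R)$, where

$$
L_k(\theta^{(k)};R)=-\sum_x\pi(x)\Big\{R_{xk}\log h_\theta(k|x)+(1-R_{x1}-\dots-R_{xk})\log[1-h_\theta(k|x)]\Big\}. \tag{4}
$$

The blocks are therefore fitted independently, and block $k$ sees only the first $k$ columns of the target.

We use this to prove convergence (Section 3.1). We then establish existence and uniqueness of the projections (Section 3.2), pass to sampled data (Section 3.3), and compare the two proofs (Section 3.4).

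### 3.1 Convergence by comparing two runs

If $L_k$ has several minimizers, we choose one by a fixed rule that depends only on $k$ and on the set of minimizers. When A1 holds and $\Theta$ is closed, taking the element of least norm is such a rule.

**Theorem 1.** *Suppose that the model is separable, as it is under A1. Then every run, whatever its row-stochastic initial matrix, is constant from step $K$ onward, and its value $Q_K$ is the unique fixed point.*

*Proof.* Let $(Q_i)$ be any run, and let $(Q'_i)$ be any run that starts in $\mathcal Q$. Suppose that $Q_i$ and $Q'_i$ share their first $i$ columns, where $i<K$. This is vacuously true for $i=0$. By (1), their targets share the first $i+1$ columns. By (4), the two runs face the same losses $L_1,\dots,L_{i+1}$, so they choose the same first $i+1$ blocks. By (2), $Q_{i+1}$ and $Q'_{i+1}$ share their first $i+1$ columns. Since rows sum to one, induction gives

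$$
Q_K=Q'_K.
$$

Taking $Q'_i=Q_{i+j}$ with $j\ge1$ gives $Q_K=Q_{K+j}$, so the run is constant from step $K$ onward and $Q_K$ is a fixed point. Taking $(Q'_i)$ to be the constant run at any fixed point $\bar Q$ gives $Q_K=\bar Q$. $\square$

### 3.2 Existence and uniqueness of the projections

We now use the rest of A1–A2. As functions of the logit $u$, both $-\log h=\log(1+e^{-u})$ and $-\log(1-h)=\log(1+e^u)$ are strictly convex. Hence all the losses above are continuous and convex in $\theta$.

**Proposition 2.** *Assume A1–A2, with $\Theta$ closed. If $Q$ has positive entries, then $d_\pi(BQ,Q_\theta)$ attains its minimum on $\Theta$. In particular, every $Q_0\in\mathcal Q$ starts a run.*

*Proof.* Let $c\in(0,1)$ be the smallest entry of $Q$. Then $Q\ge cQ^\star$ entrywise, and (1) gives $BQ\ge cBQ^\star=cQ^\star$. Therefore

$$
d_\pi(BQ,Q_\theta)\ \ge\ c\,L^\star(\theta). \tag{5}
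$$

A continuous convex function with a unique minimizer on a closed convex set has bounded sublevel sets there.[^1] This applies to $L^\star$, so the left side of (5) has compact sublevel sets and attains its minimum. $\square$

[^1]: This is standard [9, Section 8]. For a direct proof, suppose that $\Theta$ is unbounded, and let $\delta>0$ be the minimum of $L^\star-L^\star(\theta^\star)$ on the compact set $\{\theta\in\Theta:\|\theta-\theta^\star\|=1\}$. Convexity gives $L^\star(\theta)\ge L^\star(\theta^\star)+\delta\|\theta-\theta^\star\|$ for all $\theta\in\Theta$ with $\|\theta-\theta^\star\|\ge1$.

If $Q_0$ has zero entries, only the first projection can fail to exist, because $Q_1\in\mathcal Q$. Even then, the first block can be fitted: $BQ_0$ and $Q^\star$ have the same first column, so the first block of $\theta^\star$ is a minimizer. The proof of Theorem 1 uses nothing else about the first round. Its conclusion therefore still holds if the other blocks of $\theta_1$ are set arbitrarily.

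Next, we remove the convention on ties. Call a state *doomed* if $p(\varnothing|x)=1$.

**Proposition 3.** *Assume A1–A2 and either of the following.*

1. *For $k\ge2$, the matrices in A1 remain invertible when doomed states are left out. This is automatic if there are no doomed states.*
2. *The point $\theta^\star$ is interior to $\Theta$. This is automatic if the parameters are unconstrained.*

*Then $d_\pi(BQ,Q_\theta)$ has at most one minimizer for each $Q\in\mathcal Q$, and Theorem 1 holds however the minimizers in (3) are chosen.*

*Proof.* Let $v$ be the difference of two minimizers. Consider a pair $(x,k)$ with $\pi(x)>0$, where $k=1$ or $x$ is not doomed. The two coefficients of its term in (4) sum to $1$ in the first case, and to at least $(BQ)_{x,K+1}>0$ in the second. That term is strictly convex in its logit, so $\phi_{x,k}^\top v^{(k)}=0$; otherwise the midpoint would have smaller loss.

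Under condition 1, this forces $v=0$. Under condition 2, note that the remaining pairs contribute nothing to $L^\star$. Thus $\theta^\star+\varepsilon v$ minimizes $L^\star$ for small $\varepsilon$, and A2 forces $v=0$.

In the proof of Theorem 1, the run $(Q'_i)$ stays in $\mathcal Q$. Each loss shared by the two runs therefore has a single minimizer, which both must choose. $\square$

For unconstrained models, A1–A2 alone thus give existence, uniqueness and $K$-step convergence from every point of $\mathcal Q$.

**The reading of A2.** One could take A2 to mean only that $L^\star$ has some minimizer. This does not affect Theorem 1 or case 1 of Proposition 3, which do not use A2. Without doomed states the two readings coincide: $Q^\star$ then has a positive last column, so the uniqueness argument above applies to $L^\star$ itself.[^2]

[^2]: Under the weaker reading, Proposition 2 also holds whenever condition 1 does, by the argument of [8]. The first block is the population problem. For $k\ge2$, both coefficients in (4) are positive at every state that is not doomed, so $L_k\to\infty$ as $\|\theta^{(k)}\|\to\infty$.

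### 3.3 Temporally-consistent survival regression

Given transitions $(x_m,x'_m)$ for $m=1,\dots,M$, a round of TCSR replaces $\theta$ with a minimizer over $\eta\in\Theta$ of

$$
-\sum_{m,k}w_{mk}\Big\{y_{mk}\log h_\eta(k|x_m)+(1-y_{mk})\log[1-h_\eta(k|x_m)]\Big\}. \tag{6}
$$

Here $w_{m1}=1$ and $y_{m1}=\mathbf 1\{x'_m=\varnothing\}$. For $k\ge2$, the algorithm sets $w_{mk}=S_\theta(k-2|x'_m)$ and $y_{mk}=h_\theta(k-1|x'_m)$, where $S_\theta(k|x)=\prod_{j=1}^k[1-h_\theta(j|x)]$ and $S_\theta(\cdot|\varnothing)=0$.

The *empirical chain* takes $\pi$ to be the distribution of the $x_m$, and $p$ to be the observed transition frequencies. Transitions out of states with $\pi(x)=0$ may be filled in arbitrarily.

**Corollary 4.** *Suppose that A1–A2 hold for the empirical chain and that $\Theta$ is closed. From any $\theta_0\in\Theta$, TCSR reaches its unique fixed point within $K$ rounds. Ties are broken as in Section 3.1, and there are none under either condition of Proposition 3.*

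*Proof.* Let $r_m=e_1$ if $x'_m=\varnothing$, and $r_m=\overleftarrow{(Q_\theta)_{x'_m}}$ otherwise. The definitions give $w_{mk}y_{mk}=r_{mk}$ and $w_{mk}(1-y_{mk})=1-r_{m1}-\dots-r_{mk}$. The average of $r_m$ over transitions out of $x$ is $(BQ_\theta)_x$. By (4), the objective (6) equals $M\,d_\pi(BQ_\theta,Q_\eta)$, so Proposition 2 and Theorem 1 apply. Finally, $Q_\theta$ determines the logits, which determine $\theta$ by A1. $\square$

### 3.4 Comparison with the original proof & extensions

Three parts of the argument in [8] are no longer needed for the main theorem.

1. **Labels and weights.** We never divide by the mass at risk, and we never express the regression problem in terms of the previous parameters. This also avoids a slip in [8]: the displayed label averages successor hazards without weighting them by survival.
2. **The joint induction on parameter blocks.** Our only induction says that two matrices share their first $i$ columns. Stationarity, uniqueness of the fixed point and independence of $Q_0$ all follow from $Q_K=Q'_K$.
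3. **Existence horizon by horizon.** The original proof uses A2 for the first horizon, and positive weights with labels in $(0,1)$ for later ones. Those weights vanish at doomed states. Inequality (5) handles all horizons and all states together.

Since Theorem 1 uses no convexity, it applies to any separable model that is fitted exactly, such as one neural network per horizon. Its proof is unchanged if a fixed penalty on $\theta^{(k)}$ is added to each $L_k$.

## 4 Degenerate cases

One example shows that the qualifications in Section 3 cannot simply be dropped. It plays no part in the proof.

Let $K=3$, let the chain move deterministically along $b\to a\to\varnothing$, and let $\pi$ be uniform on $\{a,b\}$. Take $\Theta^{(1)}=\Theta^{(3)}=\{0\}$ with features equal to $1$, so that the first and third hazards are $1/2$. Let $\theta^{(2)}=(u,v)$ consist of the logits of $h_\theta(2|a)$ and $h_\theta(2|b)$. Then A1 holds for every convex $\Theta^{(2)}$. With $\sigma$ the logistic function, $L^\star=-\frac12\log\sigma(v)$ up to an additive constant, and

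$$
(BQ_\theta)_a=e_1,\qquad (BQ_\theta)_b=\Big(0,\ \tfrac12,\ \tfrac{\sigma(u)}2,\ \tfrac{1-\sigma(u)}2\Big).
$$

The next iterate $(u',v')$ minimizes $-\frac14\log[\sigma(v')(1-\sigma(v'))]$, which amounts to minimizing $|v'|$. Let $C=\{(u,v):|u|\le1-v\}$. In the first three cases below, A2 holds with unique minimizer $(0,1)$.

**Arbitrary tie-breaking.** Take the compact set $\Theta^{(2)}=C\cap\{v\ge0\}$. The minimizers are the points $(u',0)$ with $|u'|\le1$. The target determines $u$, so a projection operator as defined in [8] may return $(-u,0)$. The iteration started at $(1,0)$ then has period two. The theorem is thus false under A1–A2 for a completely arbitrary selection of minimizers.

**A parameter set that is not closed.** Take $\Theta^{(2)}=C\cap\{v>0\}$. The infimum of $|v'|$ is not attained, so no run exists.

**Zeros in the initial matrix.** Take $\Theta^{(2)}=C$, and let both rows of $Q_0$ be $(0,0,0,1)$. The first round minimizes $-\frac12\log[1-\sigma(v')]$, whose infimum is not attained.

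**A non-unique population MLE.** Take the closed convex set $\Theta^{(2)}=\{(u,v):0<v\le1,\ uv\ge1\}$. Every point $(u,1)$ with $u\ge1$ minimizes $L^\star$. The infimum of $|v'|$ is again not attained, so no run exists.

## 5 Conclusion & future work

Convergence of TCSR for separable models follows from the fact that two runs merge one column at a time. The projections exist because each bootstrapped loss dominates a multiple of the population loss.

Our argument does not establish convergence for models that share parameters across horizons, such as the Cox proportional-hazards model. Inequality (5) does not use separability and remains available there. The comparison of runs would need a replacement, since later horizons can then affect earlier ones.

## References

[1] P. D. Allison. Discrete-time methods for the analysis of event histories. *Sociological Methodology*, 13, 1982.

[2] K. De Asis, A. Chan, S. Pitis, R. S. Sutton, and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. In *AAAI*, 2020. arXiv:1909.03906.

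[3] M. Escobar-Bach, A. Popier, and M. Sahin. Multi-state model with temporal-consistent survival analysis for homogeneous Markov chains. arXiv:2605.18358, 2026.

[4] S. E. Fienberg and A. Rinaldo. Maximum likelihood estimation in log-linear models. *The Annals of Statistics*, 40(2), 2012.

[5] S. J. Haberman. Log-linear models for frequency data: Sufficient statistics and likelihood equations. *The Annals of Statistics*, 1(4):617–632, 1973.

[6] H. Kvamme and Ø. Borgan. Continuous and discrete-time survival prediction with neural networks. *Lifetime Data Analysis*, 27(4), 2021.

[7] L. Maystre, G. Barello, T. Berariu, A. Cambray, R. Dolga, A. Ortega Gonzalez, A. Nica, and D. Barber. Incremental sequence classification with temporal consistency. arXiv:2505.16548, 2025.

[8] L. Maystre and D. Russo. Temporally-consistent survival analysis. In *NeurIPS*, 2022.

[9] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

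[10] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[11] M. Vargas Vieyra and P. Frossard. Deep end-to-end survival analysis with temporal consistency. arXiv:2410.06786, 2024.
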